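# Bayesian Ensembles of Overlapping Binary Samples: When Can the Optimal Forecast Be Computed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experts who forecast the same event often rely on some of the same data. A decision maker who knows who saw what has an optimal aggregate forecast, the Bayesian ensemble. But can he compute it? We study this question in the beta/Bernoulli model with $N$ data points, some of which all the experts share. If every other data point is seen by at most two experts, we give a randomized algorithm that approximates the ensemble to expected error $\varepsilon$ in time polynomial in the size of the problem and $1/\varepsilon$. Three-way overlap is different. We construct panels on which the ensemble's excess Brier score is of order $1/N$, while the simple average's is of order nearly $1/\sqrt N$. Assuming that noisy linear equations modulo 3 are computationally hard, no polynomial-time method improves on the average by any fixed percentage on these panels. Nor can one tell, appreciably better than by tossing a coin, whether to extremize. These statements concern reports drawn from the model itself. We also show that, for bounded overlap, the exponent in the gap is the largest possible, in the sense of rates in probability.

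## 1. Introduction

Credit analysts draw on overlapping loan histories, physicians read some of the same trials, and statistical models are trained on intersecting records. A decision maker who combines their forecasts would like to count each piece of evidence once. He hears only the forecasts, however, and must work out from them what the evidence was.

The usual practice is to take the average. The average of calibrated forecasts is underconfident (Ranjan and Gneiting 2010), so it is often extremized (Baron et al. 2014). It also gives too much weight to the information that everyone has (Kim et al. 2001, Palley and Soll 2019). The principled remedy for both problems is to condition on the reports (Dawid et al. 1995). Lichtendahl et al. (2017) call the result a Bayesian ensemble. They derive it for experts who each have a private sample and who all share one further sample, and they find that it sometimes anti-extremizes the average.

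For richer patterns of overlap, Bernoulli data lead to a mixture over the ways in which the successes might be arranged (Clemen 1987). The literature largely avoids this mixture. Satopää et al. (2016) and Lichtendahl et al. (2017) use jointly normal information, for which conditioning is a matter of linear algebra. We ask whether the ensemble for the actual samples can be computed, and how much accuracy is lost when it cannot.

Known obstacles to aggregation are mostly of a different kind. The decision maker may not know the information structure (Arieli et al. 2018, Neyman and Roughgarden 2022, Tang and Zhang 2026), or he may have too few past cases from which to estimate a good rule (Smith and Wallis 2009, Lin and Chen 2023). Our decision maker knows the structure exactly. Closer to our question, Hązła et al. (2021) prove worst-case hardness for Bayesian agents who observe one another in a network, and they ask for average-case results. The distinction matters in forecasting, because reports that are hard to process but almost never occur have little effect on an expected score.

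We work in the beta/Bernoulli model, allow one sample shared by everyone, and obtain three results. First, if each remaining data point is seen by at most two experts, the Bayesian ensemble can be approximated in polynomial time, with error averaged over the reports. The pattern of pairs, the sample sizes, and the number of experts are unrestricted.

Second, if a data point may be seen by three experts, there are panels on which the ensemble is asymptotically as accurate as pooling all the raw data, and the simple average is far worse. Yet, under a standard cryptographic assumption, the simple average is asymptotically optimal on these panels among all polynomial-time methods. Even the direction of the Bayesian correction cannot be predicted.

Third, with bounded overlap a polynomial-time method can always estimate the event's underlying probability to within order $N^{-1/4}$, in probability. The second result shows, under the same assumption, that this exponent cannot be improved.

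Our proofs build on two lines of work. The algorithm uses Tutte's (1954) reduction to matchings and the Markov chain of Jerrum and Sinclair (1989), with a stability condition like that of Jerrum and Sinclair (1990). We show that the condition holds automatically for typical reports. The hard panels adapt the masking idea that Applebaum et al. (2009) use to build cryptographic functions in which each input affects three outputs. Here only integer sums of data are available, and the masks themselves carry information about the event. Much of the work is to turn a hidden count into a large loss of accuracy despite this leakage.

Section 2 describes the model. Section 3 treats pairwise overlap, and Section 4 treats three-way overlap. All proofs are in the Appendix.

## 2. Bayesian Ensembles with Overlapping Samples

### 2.1. Information Structure

Let $\theta$ have a beta distribution with fixed rational parameters $\alpha,\beta>0$. Given $\theta$, the data $x_1,\dots,x_N$ and the event $y$ are independent Bernoulli$(\theta)$ variables. Expert $i$ of $k$ sees the data indexed by a set $S_i$, and every data point is seen by someone. We call $(S_1,\dots,S_k)$ the *design*. Expert $i$ reports
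$$p_i=\frac{\alpha+t_i}{\alpha+\beta+|S_i|},\qquad t_i=\sum_{j\in S_i}x_j .$$
The decision maker knows the prior and the design, so hearing $p_i$ is the same as hearing the count $t_i$. The Bayesian ensemble is
$$\hat p=P(y=1\mid p_1,\dots,p_k)=E[\theta\mid t_1,\dots,t_k].$$

**Definition 1 (Overlap).** *The shared sample consists of the data points seen by all $k$ experts, and $n_s$ is its size. A design has overlap at most $b$ if every other data point is seen by at most $b$ experts.*

The private-and-shared structure of Lichtendahl et al. (2017) is the case $b=1$.

### 2.2. Accuracy, Extremizing, and Efficiency

An aggregator $g$ maps the design and the reports to a number in $[0,1]$, possibly at random. Its Brier score is $E(g-y)^2=v+L(g)$, where
$$v=E[\theta(1-\theta)],\qquad L(g)=E(g-\theta)^2 .$$
Not even knowledge of $\theta$ removes the term $v$, so we measure accuracy by the *excess Brier score* $L(g)$. A forecaster who saw all the data would have excess score $v/(\alpha+\beta+N)$. Hence
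$$L(g)=L(\hat p)+E(g-\hat p)^2,\qquad L(\hat p)\ge \frac{v}{\alpha+\beta+N}.\tag{1}$$

Let $\bar p$ be the average report and let $p_0=\alpha/(\alpha+\beta)$. Following Lichtendahl et al. (2017), we say that $\hat p$ *extremizes* $\bar p$ if $(\hat p-\bar p)(\bar p-p_0)>0$.

An aggregator is *efficient* if it is computed by randomized circuits of size polynomial in $N+k$. This includes every randomized polynomial-time algorithm. The aggregators we construct are ordinary algorithms.

## 3. Pairwise Overlap

Suppose the overlap is at most two. Form a multigraph on the vertices $0,1,\dots,k$, with one edge for each data point outside the shared sample. The edge joins the two experts who see the point, or joins its only viewer to vertex $0$. For an integer vector $d=(d_0,\dots,d_k)$, let $G(d)$ be the number of sets of edges whose degrees are $d$.

The decision maker does not know the number $c$ of successes in the shared sample, or the number $d_0$ of successes among the points seen by one expert. For each candidate $h=(c,d_0)$, put
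$$d(h)=(d_0,t_1-c,\dots,t_k-c),\qquad T(h)=c+\tfrac12\sum_{i=0}^k d_i(h).$$
Then $T(h)$ is the total number of successes. Summing over the feasible candidates gives
$$\hat p=\frac{\sum_h W(h)\,\dfrac{\alpha+T(h)}{\alpha+\beta+N}}{\sum_h W(h)},\qquad W(h)=\binom{n_s}{c}\,G(d(h))\,E\big[\theta^{T(h)}(1-\theta)^{N-T(h)}\big].\tag{2}$$

**Example 1 (Three Experts).** Let $\alpha=\beta=1$. Each expert has one private data point, and each pair has one point in common. The reports are $2/5$, $2/5$, and $3/5$. Two arrangements with three successes fit these reports, as does one arrangement with two successes. The totals three and two have posterior probabilities $3/5$ and $2/5$. Thus $\hat p=9/20$, which extremizes $\bar p=7/15$. ∎

There are at most $(N+1)^2$ terms in (2), so the difficulty lies in $G$. Evaluating it includes counting perfect matchings, which is #P-complete (Valiant 1979). Nevertheless, the decision maker can come arbitrarily close to the optimal score.

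**Proposition 1 (Pairwise Overlap).** *There is a randomized algorithm that takes a design with overlap at most two, the reports, and $\varepsilon\in(0,1)$, runs in time polynomial in $N$, $k$, and $1/\varepsilon$, and returns $\tilde p\in[0,1]$ with*
$$E|\tilde p-\hat p|\le\varepsilon .$$
*The bound holds for every such design. The expectation is over the data and the algorithm's randomness.*

With $\varepsilon=N^{-2}$, equation (1) gives $L(\tilde p)=(1+O(1/N))L(\hat p)$. With $\varepsilon=\delta^2$, the chance that $|\hat p-\bar p|>\delta$ and the algorithm moves the average in the wrong direction is at most $\delta$.

The reason is that Markov chain methods approximate $G(d)$ unless some neighboring degree vector has vastly more realizations than $d$. The data produce degree vectors with a given total in proportion to their numbers of realizations. So the vectors that defeat the method are rarely produced. This argument uses only the exchangeability of the data.

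## 4. Three-Way Overlap

### 4.1. When the Simple Average Cannot Be Beaten

A negative result requires some computational assumption. If P = NP, approximate counting (Stockmeyer 1983) would extend Proposition 1 to all designs. We use the ternary form of learning parity with noise, which expresses the difficulty of decoding random linear codes. See Blum et al. (1993) for the binary problem and Ishai et al. (2009) for assumptions of this type over other finite fields.

Call two sequences of distributions, indexed by $\lambda$, *indistinguishable* if every family of circuits of size polynomial in $\lambda$ accepts them with probabilities whose difference tends to zero.

**Assumption 1 (Noisy Linear Equations).** *Fix any $\tau\in(0,1)$ and let $m=\lambda^2$. Let $A\in\mathbb F_3^{m\times\lambda}$ and $\xi\in\mathbb F_3^\lambda$ be uniform. Let each entry of $e\in\mathbb F_3^m$ be uniform with probability $\tau$ and zero otherwise. All these draws are independent. Then $(A,A\xi+e)$ is indistinguishable from $A$ paired with an independent uniform vector.*

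In the next result the design is drawn at random, independently of the data, and shown to the decision maker. Probabilities and expectations include this draw.

**Proposition 2 (Three-Way Overlap).** *Fix the beta prior and $\eta>0$. There is a sequence of random designs with overlap at most three, with nonrandom $N\to\infty$ and $k\le N$, for which the following statements hold.*

*(i) $L(\hat p)=(1+o(1))\,v/N$, whereas $L(\bar p)\ge N^{-1/2-\eta}$ for large $N$.*

*(ii) Under Assumption 1, every efficient aggregator $g$ satisfies*
$$L(g)\ge(1-o(1))\,L(\bar p)\qquad\text{and}\qquad P\big(|g-\theta|\ge N^{-1/4-\eta}\big)\to1 .$$

*(iii) Under Assumption 1, every efficient guess of whether $\hat p$ extremizes $\bar p$ is correct with probability $1/2+o(1)$.*

Thus the reports are worth all $N$ data points to a Bayesian, and only about $\sqrt N$ data points to a decision maker limited to polynomial time. In particular, under Assumption 1, Proposition 1 does not extend to overlap three.

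The panel has two parts. A large group of *main* experts has private samples and the shared sample, as in Lichtendahl et al. (2017). Averaging removes their private errors and leaves the sampling error in the shared count. Their reports cannot separate an unusually high shared count from a slightly higher $\theta$.

A small group of *auxiliary* experts has samples with three-way overlap. Their reports amount to an encryption of the shared count. To see how sums can encrypt, let $x$ be the count of a small block of data and let $w_1,w_2,w_3$ be the counts of large blocks. Anyone who learns $w_1-w_2$, $w_2-w_3$, and $x+w_1+w_2+w_3$ knows $x$ modulo 3. But raising $x$ by three can be offset by lowering each $w_j$ by one, a change that is statistically almost invisible. Devices of this kind make the reports reveal a system of noisy equations modulo 3 and little else. The Bayesian ensemble implicitly solves the system and subtracts the shared count.

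### 4.2. The Size of the Gap

Both kinds of sharing are needed for the gap. Without three-way overlap, Proposition 1 applies. Without a shared sample, the aggregator $\sum_i t_i/\sum_i|S_i|$ counts each point between one and $b$ times, so its excess score is at most $bv/N$. When both are present, the exponent in Proposition 2 is as bad as possible.

**Proposition 3 (A Rate That Is Always Attainable).** *Fix the beta prior and $b$. There is a deterministic polynomial-time aggregator $g$ such that $|g-\theta|=O_P(N^{-1/4})$ along every sequence of designs with overlap at most $b$ and $N\to\infty$.*

This aggregator uses the best-informed expert if her sample is large. Otherwise there must be many experts, and the dispersion of their reports reveals $\theta(1-\theta)$.

### 4.3. Comparison with Existing Aggregators

Proposition 2 applies to extremized averages, the beta-transformed pool, the logit aggregator, and the generalized probit ensemble, whenever they are fit and evaluated in polynomial time. It also applies to any stacking model trained in polynomial time on independent past cases from the same design, because an aggregator that knows the design can simulate those cases.

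The proposition also marks a limit of normal approximations. With normal data and a normal prior, the ensemble has a closed form for every design. In our panels each expert has a very large sample, so her count is nearly normal given $\theta$. Almost all of the panel's value nonetheless depends on the exact integers behind the reports.

## 5. Summary and Conclusions

In the beta/Bernoulli model with a shared sample, pairwise overlap never prevents a decision maker from attaining essentially the optimal score in polynomial time. Under Assumption 1, three-way overlap can leave him asymptotically no better off than with the simple average, and unable to say whether it should be extremized. This happens although the model is correct, the design is known, and the reports retain essentially all the information in the data.

The results have limits. The hard designs are large and deliberately constructed. They rule out a general method, but they do not say that panels met in practice are hard. The algorithm for pairwise overlap has a running time of high degree, and we have not tested it on data. Faster algorithms, Poisson data, and designs formed by overlapping time windows are natural subjects for further work.

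## Appendix

We prove Propositions 1–3 in order, each after the lemmas it needs.

### Lemmas 1 and 2 and Their Proofs.

We use the multigraph of Section 3 and assume it has $E_0\ge1$ edges. (Otherwise $\hat p=p_1$.) For $R\ge1$, call $d$ *$R$-stable* if $G(d)>0$ and $G(d+\delta)\le R\,G(d)$ for every integer vector $\delta$ with $\|\delta\|_1\le2$. Let $D$ be the degree vector of the edges whose data points are successes.

**Lemma 1 (Typical Reports Are Stable).** *The probability that $D$ is not $R$-stable is at most $(2k+3)^2N/R$.*

*Proof.* Condition on the number $j$ of successful edges. By exchangeability, $D=d$ with probability $G(d)/\binom{E_0}{j}$ when $\sum_i d_i=2j$. Fix $\delta$ and put $j'=j+\frac12\sum_i\delta_i$, so that $|j'-j|\le1$. Then
$$E\left[\frac{G(D+\delta)}{G(D)}\,\Big|\,j\right]\le\binom{E_0}{j}^{-1}\sum_{d:\,\sum_i d_i=2j}G(d+\delta)=\binom{E_0}{j'}\Big/\binom{E_0}{j}\le N .$$
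Here the numerator is zero unless $j'\in\{0,\dots,E_0\}$. Apply Markov's inequality and sum over the at most $(2k+3)^2$ choices of $\delta$. ∎

We need two published facts. For a graph, let $m_j$ be the number of matchings with $j$ edges, and let $Z(\gamma)=\sum_jm_j\gamma^j$.

* The matching numbers are log-concave: $m_{j-1}m_{j+1}\le m_j^2$ (Heilmann and Lieb 1972).
* Let $\gamma\ge1$ be an integer. In time polynomial in the size of the graph, $\gamma$, $1/\epsilon$, and $\log(1/\delta)$, one can estimate $Z(\gamma)$ within a factor $1\pm\epsilon$ with probability at least $1-\delta$. In the same time one can sample, within total variation distance $\delta$, from the law that gives each $j$-edge matching probability $\gamma^j/Z(\gamma)$ (Jerrum and Sinclair 1989, 1996).

**Lemma 2 (One-Sided Counting).** *Given $d$, an integer $R\ge1$, $\epsilon<1/6$, and $\delta>0$, one can compute $\hat G\ge0$ in time polynomial in $N,k,R,1/\epsilon$, and $\log(1/\delta)$ such that, with probability at least $1-\delta$, the following both hold: $\hat G\le G(d)$, and $\hat G\ge(1-6\epsilon)G(d)$ if $d$ is $R$-stable.*

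*Proof.* Return zero unless $0\le d_i\le\deg(i)$ for all $i$ and $\sum_i d_i$ is even. Otherwise build Tutte's graph as follows. Each edge of the multigraph gets two adjacent *ports*, one at each endpoint. Each vertex $i$ gets $r_i=\deg(i)-d_i$ *slots*, adjacent to all the ports at $i$. The number of ports and slots is an even number $2\nu\le4N$.

A matching *selects* an edge of the multigraph if it matches that edge's ports to each other. A perfect matching selects a set with degrees $d$ and assigns the remaining ports to slots. Hence
$$m_\nu=G(d)\prod_i r_i!.$$

Now fix two unmatched nodes and suppose all others are matched. The selected set has degree at $i$ equal to $d_i$, plus the number of unmatched slots at $i$, minus the number of unmatched ports at $i$. Its degree vector is therefore fixed and within $\ell_1$ distance two of $d$. Each selected set has at most $\prod_i r_i!$ completions. There are at most $8N^2$ choices of the two nodes, so $R$-stability implies $m_{\nu-1}\le8N^2R\,m_\nu$.

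Let $\gamma=16N^2R$, and let $f=m_\nu\gamma^\nu/Z(\gamma)$ be the probability of a perfect matching. If $d$ is $R$-stable, log-concavity gives $m_{\nu-j}\le(\gamma/2)^jm_\nu$, and so $f\ge1/2$.

Compute $\hat Z$ within a factor $1\pm\epsilon$ of $Z(\gamma)$. By repeated sampling, compute $\hat f$ within $\pm\epsilon$ of $f$. Return
$$\hat G=\frac{(\hat f-\epsilon)_+\,\hat Z}{(1+\epsilon)\,\gamma^\nu\prod_i r_i!}.$$
When both estimates are accurate, $\hat G\le G(d)$. If also $f\ge1/2$, then $\hat G\ge(1-4\epsilon)(1-2\epsilon)G(d)$. ∎

### Proof of Proposition 1.

Set $\epsilon=\varepsilon/8$ and $R=\lceil(2k+3)^2N/\epsilon\rceil$. Apply Lemma 2 to each $d(h)$ with failure probability $\epsilon/(N+1)^2$. Substituting the estimates in (2) gives weights $\hat W(h)$ and a forecast $\tilde p$. If all the weights vanish, return $p_0$. The other factors in (2) are rational and can be computed exactly in polynomial time.

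Suppose no estimate fails. Then $\hat W\le W$. Since $W(h)$ is the joint probability of $h$ and the reports, the fraction of weight lost satisfies
$$\ell=1-\frac{\sum_h\hat W(h)}{\sum_hW(h)}\le6\epsilon+P(D\text{ is not }R\text{-stable}\mid t_1,\dots,t_k).$$
Also $\hat p=(1-\ell)\tilde p+\ell p'$ for some $p'\in[0,1]$, so $|\tilde p-\hat p|\le\ell$. Take expectations, use Lemma 1, and add the probability that an estimate fails. This gives $E|\tilde p-\hat p|\le8\epsilon=\varepsilon$. ∎

### Lemma 3 and Its Proof.

Write TV for total variation distance and $H$ for Hellinger distance, with $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use that $\mathrm{TV}\le H$, that $H^2\le\chi^2$, and that $H^2$ is subadditive over products.

**Lemma 3 (Shifting a Binomial).** *For each compact interval $I\subset(0,1)$ there is a constant $C$ such that, for all integers $M\ge1$ and $j$ and all $\theta\in I$:*

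*(i) $\mathrm{TV}\big(j+\mathrm{Bin}(M,\theta),\mathrm{Bin}(M,\theta)\big)\le C|j|/\sqrt M$.*

*(ii) If $\theta+j/M\in I$, then $H\big(j+\mathrm{Bin}(M,\theta),\mathrm{Bin}(M,\theta+j/M)\big)\le C|j|/M$.*

*Proof.* By symmetry and the triangle inequality, it suffices to treat $j=1$ and large $M$. In (i), unimodality makes the distance equal to the largest binomial probability, which is $O(M^{-1/2})$.

For (ii), let $\gamma$ be half the distance from $I$ to $\{0,1\}$. Both laws give exponentially small probability to the complement of the window $|t-M\theta|\le\gamma M$, so we may condition them on this window. There the ratio of the first law to the second is proportional to $e^{\rho(t)}$, where
$$\rho(t)=\log\frac{t}{M+1-t}-t\big[\mathrm{logit}(\theta+1/M)-\mathrm{logit}\,\theta\big]+\text{constant},$$
and the constant is chosen to make $\rho(M\theta)=0$.

The bracket equals $1/(M\theta(1-\theta))+O(M^{-2})$. Hence on the window
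$$\rho'(t)=O\left(\frac{|t-M\theta|+1}{M^2}\right),\qquad \rho(t)=O\left(\frac{(t-M\theta)^2+1}{M^2}\right).$$
Thus $\rho$ is bounded, and the binomial fourth moment gives $E\rho^2=O(M^{-2})$ under the second law. The $\chi^2$ divergence is $\mathrm{Var}(e^\rho)/(Ee^\rho)^2=O(M^{-2})$. ∎

### Construction of the Designs in Proposition 2.

Fix an integer $a\ge3$ with $10/(4a+20)<\eta$, and let $\lambda\to\infty$. Put
$$n=\lambda^{2a},\qquad M=\lambda^{2a+10},\qquad m=\lambda^2,\qquad r=\lceil\log_2\lambda^{a+1}\rceil .$$
The shared sample has size $n$ and count $c$. There are $M$ main experts. Each sees the shared sample and a private sample of size $M$.

The remaining data form disjoint blocks, and we use one symbol for a block and its count. A *mask* is a block of $\lambda^{2a+14}$ points. The *base variables* are $c$ and the following blocks:

* single points $u_{jl}$, for $0\le j<r$ and $1\le l\le\lambda$;
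* blocks $e_1,\dots,e_m$ of two points each;
* masks $s_1,\dots,s_\lambda$, $q_1,\dots,q_m$, and $h_1,\dots,h_{r-1}$.

Draw an $m\times\lambda$ matrix $A$ and an $m\times r\lambda$ matrix $B$ with independent entries uniform on $\{0,1,2\}$. With the conventions $U_j=\sum_lu_{jl}$, $h_0=-c$, and $h_r=0$, define the integer linear forms
$$Y=As+Bu+e+3q,\qquad V_j=U_j+2h_{j+1}-h_j\quad(0\le j<r).\tag{3}$$
The absolute values of each base variable's coefficients in these $m+r$ forms sum to at most $2m+3$.

For every base variable $w$, add masks $w^{(1)},\dots,w^{(4m+6)}$, called its *copies*, and put $w^{(0)}=w$. Form the following *groups* of blocks.

* Each pair $\{w^{(l-1)},w^{(l)}\}$ is a group.
* Each form in (3) has a group. If $w$ has coefficient $z$ in the form, the group contains $|z|$ copies of $w$, with even indices if $z>0$ and odd indices if $z<0$. No copy is used for two forms.

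The group $\{c,c^{(1)}\}$ gets one auxiliary expert, who sees exactly those two blocks. Every other group gets a fresh *reference* mask and two auxiliary experts. One sees the shared sample and the reference mask. The other sees these and the blocks of the group.

Every expert sees the shared sample. Each other block is seen by at most three experts, since it lies in at most three groups or is a reference mask. There are $O(\lambda^4)$ auxiliary blocks and experts, hence at most $\lambda^5$ of each for large $\lambda$. The auxiliary blocks contain at most $\lambda^{2a+19}$ points. Therefore $N=(1+o(1))M^2$, and $N$ is nonrandom and polynomial in $\lambda$.

The construction has two properties.

**(P1)** *The auxiliary reports determine the forms (3).* They give the sum of every group, by subtracting the counts of its two experts where necessary. The sums of consecutive pairs give $w^{(l)}-(-1)^lw$ for every copy. Subtracting these quantities from the sum of a form's group leaves the form.

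**(P2)** *Let $\Delta$ be an integer change in the base variables that leaves all the forms (3) unchanged. Change each copy $w^{(l)}$ by $(-1)^l\Delta w$ and each reference mask by $-\Delta c$. Then no auxiliary expert's count changes.* This follows directly from the definition of the groups.

### Lemma 4 and Its Proof.

Let $\mathcal D_\theta(c)$ be the joint law of $A$, $B$, and the auxiliary counts, given $\theta$ and $c$.

**Lemma 4 (The Shared Count Is Determined but Hidden).**

*(i) For large $\lambda$, there is a function $\hat c$ of the design and the auxiliary reports with $P(\hat c\ne c)\le e^{-\lambda}$.*

*(ii) Fix $\theta\in(0,1)$ and suppose Assumption 1 holds. For any sequences $c,c'\in\{0,\dots,n\}$ with $|c-c'|<2^r$, the laws $\mathcal D_\theta(c)$ and $\mathcal D_\theta(c')$ are indistinguishable.*

*Proof of (i).* By (P1) we know $Y$. Modulo 3, we have $Y=[A\ B]z^*+e$, where $z^*=(s,u)\in\mathbb F_3^{(r+1)\lambda}$. Let $\omega$ be a primitive cube root of unity, and choose $z$ to maximize the modulus of
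$$\sum_{i=1}^m\omega^{\,Y_i-([A\ B]z)_i}.$$

Condition on $\theta$ and $z^*$. For each fixed $z$, the summands are independent. If $z\ne z^*$, they have mean zero, because the rows of $[A\ B]$ are uniform. If $z=z^*$, their common mean has modulus
$$|1-\theta+\theta\omega|^2=1-3\theta(1-\theta)\ge1/4 .$$
By Hoeffding's inequality for the real and imaginary parts, a given sum differs from its mean by at least $m/8$ with probability at most $4e^{-m/256}$. So the maximizer is $z^*$ except with probability $4\cdot3^{(r+1)\lambda}e^{-\lambda^2/256}$. This is at most $e^{-\lambda}$ for large $\lambda$.

The vector $z^*$ determines the bits $u$. Telescoping in (3) then gives $c=\sum_j2^j(V_j-U_j)$.

*Proof of (ii).* Call $(c,u,e)$ the *secret*. Given $A$ and $B$, call two secrets *equivalent* if their difference extends to a vector $\Delta$ as in (P2) whose entries are at most $2^r$ in absolute value.

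Given $\theta$, the masks are independent of one another and of the secret. By (P2) and Lemma 3(i), the conditional laws of the auxiliary counts given two equivalent secrets are within total variation distance
$$\lambda^5\cdot C\,2^r/\lambda^{a+7}=O(1/\lambda).\tag{4}$$

*Step 1: adding a random codeword to $e$.* Draw $\xi$ uniformly from $\{0,1,2\}^\lambda$, and let $e'=(e+A\xi)\bmod3$. The secrets $(c,u,e)$ and $(c,u,e')$ are equivalent: take $\Delta s=-\xi$ and $\Delta q=(e+A\xi-e')/3$, whose entries are integers of size $O(\lambda)$. By (4), replacing $e$ with $e'$ changes $\mathcal D_\theta(c)$ by $o(1)$ in total variation.

*Step 2: replacing $e$ with a uniform vector.* The law $\mathrm{Bin}(2,\theta)$ has full support on $\mathbb F_3$. It therefore equals $\tau\cdot\text{uniform}+(1-\tau)\mu$ for some $\tau\in(0,1)$ and some law $\mu$. This is the convolution of $\mu$ with the noise law in Assumption 1. Adding independent $\mu$-noise preserves the uniform law, so $(A,e')$ is indistinguishable from $A$ paired with a uniform vector.

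From $(A,e')$, a polynomial-size circuit can sample $B$, $u$, and the masks and compute the auxiliary counts. Rounding $\theta$ and $\mu$ to $\lambda$ binary digits costs $o(1)$ in total variation. Hence $\mathcal D_\theta(c)$ is indistinguishable from the law $\mathcal D^*_\theta(c)$ obtained by making $e$ uniform on $\{0,1,2\}^m$. The same holds for $c'$.

*Step 3: changing $c$.* Write $c-c'=\sum_{j<r}2^jf_j$ with $f_j\in\{-1,0,1\}$. By Lemma 3(i), we can couple two arrays $u,u'$, each of independent Bernoulli$(\theta)$ bits, so that $U'_j=U_j+f_j$ for all $j$ with probability $1-O(r/\sqrt\lambda)$. Let $e$ be uniform and independent of them, and put
$$e''=(e-B(u'-u))\bmod3 .$$
Then $e''$ is uniform and independent of $(u',A,B)$.

When the coupling succeeds, $(c,u,e)$ and $(c',u',e'')$ are equivalent. To see this, take
$$\Delta s=0,\qquad\Delta q=\frac{e-B(u'-u)-e''}{3},\qquad\Delta h_j=\sum_{i=j}^{r-1}2^{\,i-j}f_i .$$
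These choices satisfy $\Delta h_0=c-c'=-\Delta c$, preserve (3), and are at most $2^r$ in absolute value. By (4), $\mathcal D^*_\theta(c)$ and $\mathcal D^*_\theta(c')$ are within $o(1)$ in total variation. Together with Step 2, this proves (ii). ∎

### Proof of Proposition 2.

Put $\sigma=\sqrt n/M$. Then $\sigma^2=(1+o(1))N^{-1/2-10/(4a+20)}$ and $1/M=o(\sigma)$.

*Step 1: the Bayesian ensemble.* Subtract $\hat c$ from each main expert's count, add the results, divide by $M^2$, and truncate to $[0,1]$. When $\hat c=c$, this is the frequency of successes among $M^2$ data points. By the optimality of $\hat p$ and Lemma 4(i),
$$L(\hat p)\le v/M^2+e^{-\lambda}.$$
With (1), this gives $L(\hat p)=(1+o(1))v/N$.

*Step 2: the simple average.* The average of the main reports, minus $\theta$, equals
$$\frac{c-n\theta+O_{L^2}(1)}{\alpha+\beta+n+M}.$$
The $O_{L^2}(1)$ term collects the prior and the average centered private count. Each auxiliary report is within $n^{-1/2}$ of $\theta$ in $L^2$, and these reports have total weight at most $\lambda^5/M$. Their contribution is at most $\lambda^{5-a}/M=o(\sigma)$. Therefore
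$$\bar p-\theta=\frac{c-n\theta}{M}+o_{L^2}(\sigma),\qquad L(\bar p)=(1+o(1))\,v\sigma^2 .\tag{5}$$
This proves (i).

*Step 3: detaching the auxiliary reports from $c$.* Consider two kinds of bounded statistic. The first is $\psi_T((g-\theta)/\sigma)$, where $g$ is an efficient aggregator and $\psi_T(z)=\min(z^2,T)$ for a fixed rational $T>0$. The second is the indicator that an efficient guess in $\{-1,1\}$ equals the sign of $c-n\theta$.

Modify the model by computing the auxiliary counts from a fresh count $c'\sim\mathrm{Bin}(n,\theta)$ in place of $c$. We claim that the expectation of either statistic changes by $o(1)$.

Fix $\theta\in(0,1)$. By Chebyshev's inequality, $|c-c'|<2^r$ with probability tending to one. For each $\lambda$, choose the values of $c,c'$ satisfying this bound, and of the main counts, that maximize the absolute change in conditional expectation. Build these values and a rounding of $\theta$ into a circuit. For the second statistic, also build in the sign of $c-n\theta$.

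The circuit reads $A$, $B$, and the auxiliary counts, runs the aggregator or the guess, and accepts with probability proportional to the statistic, up to an error $o(1)$. It has polynomial size, so the change tends to zero by Lemma 4(ii). Dominated convergence over $\theta$ proves the claim.

*Step 4: the reports then depend on $(\theta,c)$ through one number.* Define
$$\phi=\frac{M\theta+c}{M+n},\qquad c_0=\lfloor n\phi\rfloor,\qquad\theta_0=\frac{(M+n)\phi-c_0}{M}.$$
Both $c_0$ and $\theta_0$ are functions of $\phi$. With $j=c-c_0$, we have $\theta_0=\theta+j/M$ and $|j|\le|c-n\theta|+1=O_P(\sqrt n)$.

In the modified model, given $(\theta,c)$, the main counts are $M$ independent copies of $c+\mathrm{Bin}(M,\theta)$. The auxiliary counts depend on $A$, $B$, and at most $2\lambda^{2a+19}$ further independent Bernoulli$(\theta)$ variables.

Generate all of these from $(\theta_0,c_0)$ instead, truncating $\theta_0$ to $[0,1]$ if needed. For fixed $\theta$, both $\theta$ and $\theta_0$ lie in a fixed compact subinterval of $(0,1)$ with probability tending to one. Each main count then contributes $O(j^2/M^2)$ to the squared Hellinger distance, by Lemma 3(ii). So does each Bernoulli variable. The total is
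$$O\big((M+\lambda^{2a+19})\,j^2/M^2\big)=O_P(1/\lambda).$$
Thus, at a cost of $o(1)$ in total variation, we may assume that the design and the reports are independent of $c$ given $\phi$.

*Step 5: the law of $c$ given $\phi$.* Let $\pi$ be the prior density and let $b_\theta$ be the $\mathrm{Bin}(n,\theta)$ mass function. The pair $(\phi,c)$ has density
$$\frac{M+n}{M}\,\pi(\theta)\,b_\theta(c),\qquad\text{where }\ \theta=\phi-\frac{c-n\phi}{M}.$$
Compare it with the density $\pi(\phi)b_\phi(c)$. Under the latter, for fixed $\phi\in(0,1)$, we have $|\theta-\phi|=O_P(\sqrt n/M)$. The derivative of $\log b_z(c)$ in $z$ is $(c-nz)/(z(1-z))$, which is $O_P(\sqrt n)$ between $\phi$ and $\theta$. Hence
$$\log\frac{b_\theta(c)}{b_\phi(c)}=O_P(n/M)=o_P(1).$$
Since $\pi$ is continuous and positive on $(0,1)$, the ratio of the two densities tends to one in probability. Their total variation distance therefore tends to zero.

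Combining Steps 3–5, we may compute the expectation of either statistic, up to $o(1)$, in the following model: $\phi\sim\pi$, $c\mid\phi\sim\mathrm{Bin}(n,\phi)$, and the aggregator's input is independent of $c$ given $\phi$. In this model
$$\theta=\phi-\sigma\zeta,\qquad\zeta=\frac{c-n\phi}{\sqrt n},$$
and $c-n\theta$ has the same sign as $\zeta$.

*Step 6: proof of (ii).* We have $(g-\theta)/\sigma=(g-\phi)/\sigma+\zeta$, and the two terms are independent given $\phi$. Given $\phi$, the variable $\zeta$ converges in law to $\sqrt{\phi(1-\phi)}\,Z$, with $Z$ standard normal.

The translates of $\psi_T$ are uniformly bounded and Lipschitz, so their expectations converge uniformly in the translation. Under a centered normal law, that expectation is smallest when the translation is zero. Hence, in the original model,
$$\liminf E\,\psi_T\Big(\frac{g-\theta}{\sigma}\Big)\ge E\min\big(\phi(1-\phi)Z^2,\,T\big).\tag{6}$$
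Letting $T\to\infty$ gives $\liminf L(g)/\sigma^2\ge v$. With (5), this is the first claim of (ii).

Since $N^{-1/4-\eta}=o(\sigma)$, the left side of (6) is at most $T\liminf P(|g-\theta|\ge N^{-1/4-\eta})$. Divide by $T$ and let $T\to0$. The right side of (6), divided by $T$, tends to one. This gives the second claim.

*Step 7: proof of (iii).* By Step 1 and (5), in the original model
$$\frac{\hat p-\bar p}{\sigma}=-\frac{c-n\theta}{\sqrt n}+o_P(1).$$
The right side has a continuous limiting law. So $\hat p-\bar p$ and $c-n\theta$ have opposite nonzero signs with probability tending to one. The sign of $\bar p-p_0$ is efficiently computable, and it is nonzero with probability tending to one.

An efficient guess about extremizing thus yields an efficient guess of the sign of $c-n\theta$ whose success probability is the same up to $o(1)$. In the model of Step 5, this guess is independent of $\zeta$ given $\phi$, and each sign of $\zeta$ has conditional probability tending to $1/2$. The success probability is therefore $1/2+o(1)$. ∎

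### Proof of Proposition 3.

Keep one expert from each set of experts with identical samples, and let $n^*$ be the largest sample size. If $n^*\ge\sqrt N$, return that expert's report, whose excess score is at most $v/\sqrt N$. Otherwise more than $\sqrt N$ experts remain. We then estimate $|\theta-1/2|$ and the sign of $\theta-1/2$ separately.

*The magnitude.* Arrange the experts in $k'\ge(\sqrt N-1)/2$ disjoint pairs. Let $F$ be the matrix with one row $(\mathbf 1_S-\mathbf 1_{S'})/\sqrt{|S\triangle S'|}$ for each pair of samples $S,S'$. The rows are unit vectors, and each column has at most $b$ nonzero entries, because the shared sample cancels. The Cauchy–Schwarz inequality gives $\|F\|^2\le b$ for the operator norm.

Let $\Pi$ be the orthogonal projection onto the complement of $F\mathbf 1$, and let $Q=F^\top\Pi F$. Then
$$Q\mathbf 1=0,\qquad\operatorname{tr}Q\ge k'-b,\qquad\operatorname{tr}Q^2\le b\operatorname{tr}Q .$$
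The counts determine $Fx$, and hence $\hat v=x^\top Qx/\operatorname{tr}Q$. Because $Q\mathbf 1=0$, we may center $x$ in this expression. Given $\theta$, the mean of $\hat v$ is then $\theta(1-\theta)$, and its variance is at most
$$\frac{2\operatorname{tr}Q^2}{(\operatorname{tr}Q)^2}=O(N^{-1/2}).$$
So $\sqrt{(1/4-\hat v)_+}$ estimates $|\theta-1/2|$ with error at most $|\hat v-\theta(1-\theta)|/|\theta-1/2|$, which is $O_P(N^{-1/4})$.

*The sign.* Since $\theta\ne1/2$ almost surely, any consistent estimator of $\theta$ gives the correct sign with probability tending to one. If $n^*\ge\sqrt{\log N}$, use the report of the best-informed expert.

Otherwise, each expert's sample meets those of at most $b\sqrt{\log N}$ other experts outside the shared sample. Hence some $N^{1/2-o(1)}$ experts have samples that are disjoint outside it. For fixed $\theta$, each of them independently has no successes there with probability at least $(1-\theta)^{\sqrt{\log N}}=N^{-o(1)}$. So $\min_lt_l$ equals the shared count with probability tending to one. On that event,
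$$\frac{\sum_i\big(t_i-\min_lt_l\big)}{\sum_i\big(|S_i|-n_s\big)}$$
is a weighted frequency of $N-n_s\ge N-\sqrt N$ data points, with weights between one and $b$. It is therefore consistent. Combining the sign and the magnitude proves the proposition. ∎

## References

Applebaum B, Ishai Y, Kushilevitz E (2009) Cryptography with constant input locality. *J. Cryptology* 22(4):429–469.

Arieli I, Babichenko Y, Smorodinsky R (2018) Robust forecast aggregation. *Proc. Natl. Acad. Sci. USA* 115(52):E12135–E12143.

Baron J, Mellers BA, Tetlock PE, Stone E, Ungar LH (2014) Two reasons to make aggregated probability forecasts more extreme. *Decision Anal.* 11(2):133–145.

Blum A, Furst M, Kearns M, Lipton RJ (1993) Cryptographic primitives based on hard learning problems. *Advances in Cryptology, CRYPTO '93*, 278–291.

Clemen RT (1987) Combining overlapping information. *Management Sci.* 33(3):373–380.

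Dawid AP, DeGroot MH, Mortera J (1995) Coherent combination of experts' opinions. *Test* 4(2):263–313.

Hązła J, Jadbabaie A, Mossel E, Rahimian MA (2021) Bayesian decision making in groups is hard. *Oper. Res.* 69(2):632–654.

Heilmann OJ, Lieb EH (1972) Theory of monomer-dimer systems. *Comm. Math. Phys.* 25(3):190–232.

Ishai Y, Prabhakaran M, Sahai A (2009) Secure arithmetic computation with no honest majority. *Theory of Cryptography Conference*, 294–314.

Jerrum M, Sinclair A (1989) Approximating the permanent. *SIAM J. Comput.* 18(6):1149–1178.

Jerrum M, Sinclair A (1990) Fast uniform generation of regular graphs. *Theoret. Comput. Sci.* 73(1):91–100.

Jerrum M, Sinclair A (1996) The Markov chain Monte Carlo method: An approach to approximate counting and integration. Hochbaum DS, ed. *Approximation Algorithms for NP-Hard Problems* (PWS, Boston), 482–520.

Kim O, Lim SC, Shaw KW (2001) The inefficiency of the mean analyst forecast as a summary forecast of earnings. *J. Accounting Res.* 39(2):329–335.

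Lichtendahl KC Jr, Grushka-Cockayne Y, Jose VRR, Winkler RL (2017) Bayesian ensembles of binary-event forecasts: When is it appropriate to extremize or anti-extremize? arXiv:1705.02391.

Lin T, Chen Y (2023) Sample complexity of forecast aggregation. *Advances in Neural Information Processing Systems* 36. arXiv:2207.13126.

Neyman E, Roughgarden T (2022) Are you smarter than a random expert? The robust aggregation of substitutable signals. *ACM Conference on Economics and Computation*. arXiv:2111.03153.

Palley AB, Soll JB (2019) Extracting the wisdom of crowds when information is shared. *Management Sci.* 65(5):2291–2309.

Ranjan R, Gneiting T (2010) Combining probability forecasts. *J. Roy. Statist. Soc. Ser. B* 72(1):71–91.

Satopää VA, Pemantle R, Ungar LH (2016) Modeling probability forecasts via information diversity. *J. Amer. Statist. Assoc.* 111(516):1623–1633.

Smith J, Wallis KF (2009) A simple explanation of the forecast combination puzzle. *Oxford Bull. Econom. Statist.* 71(3):331–355.

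Stockmeyer L (1983) The complexity of approximate counting. *ACM Symposium on Theory of Computing*, 118–126.

Tang W, Zhang H (2026) Algorithmic expert aggregation. arXiv:2607.08744.

Tutte WT (1954) A short proof of the factor theorem for finite graphs. *Canad. J. Math.* 6:347–352.

Valiant LG (1979) The complexity of computing the permanent. *Theoret. Comput. Sci.* 8(2):189–201.
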